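# The exact mesh-independent rate of low-order penalty equations for semidefinite complementarity problems with M-matrix coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semidefinite linear complementarity problems with blockwise bounded data, in which $d\times d$ blocks are coupled by a diagonally dominant M-matrix $A$ with $x^TAx\ge x^Tx$. We determine the worst-case root-mean-square error of the $\ell_{1/k}$ power penalty equation with parameter $\lambda$, uniformly in the size and the norm of $A$. For symmetric $A$ its exact order is $\lambda^{-k/(2-3^{1-d})}$, so the exponent is $k,\ 3k/5,\ 9k/17,\dots$ for $d=1,2,3,\dots$. The three-point difference operator is already extremal. Without symmetry, the exact order is $\lambda^{-k/2}$ for every $d\ge2$. The upper bounds hold for the whole family of penalty equations of Zhao, Luo and Xiu.

*Keywords:* Semidefinite linear complementarity problem; Low-order penalty equation; M-matrix; Mesh-independent convergence rate

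## 1. Introduction

Let $\mathbb S$ be the space of block-diagonal real symmetric matrices $X=\mathrm{diag}(X_1,\dots,X_m)$ with blocks of size $d$. Given a linear map $\mathcal L$ on $\mathbb S$ and $Q\in\mathbb S$, the semidefinite linear complementarity problem (SDLCP) [8] asks for $X\in\mathbb S$ with

$$X\succeq0,\qquad \mathcal L(X)+Q\succeq0,\qquad \langle X,\mathcal L(X)+Q\rangle=0.\tag{1}$$

Zhao, Luo and Xiu [16] approximate it by the equations

$$\mathcal L(X)+Q=\lambda[G(X)]^{1/k},\qquad \lambda>1,\ k\ge1.\tag{2}$$

Here $G$ is the Löwner operator of a continuous nonincreasing function $g$ with $g=0$ on $[0,\infty)$ and $g(t)\ge-t$ on some interval $[-a,0)$. The choice $g(t)=\max(-t,0)$ is the *power penalty*.

The attraction of such equations is their error $O(\lambda^{-k})$. Wang and Yang [14] proved this rate for linear complementarity problems with a positive definite M-matrix. It was carried over to nonlinear problems [6], to second-order cones [5], and in [16] to SDLCPs with the Cartesian P-property of [3]. In these theorems the constant depends on the instance.

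The method, however, comes from discretized obstacle problems, where the size and the norm of the operator blow up under mesh refinement. There one needs a constant that does not depend on the mesh. The energy method, used for American options in [15], gives such a constant but only the rate $\lambda^{-k/2}$. For scalar constraints, the classical comparison argument (see [1] for $k=1$) recovers $\lambda^{-k}$. That argument is unavailable for semidefinite constraints, because taking the positive part of a matrix does not preserve order. What, then, is the true mesh-independent rate?

We answer this question for the matrix-valued form of the M-matrix problem,

$$\mathcal L_\nu(X)=\sum_{\ell=1}^mA_{\nu\ell}X_\ell ,$$

under the following assumptions, which are in force throughout.

**(A1)** The off-diagonal entries of $A$ are nonpositive, its row sums are nonnegative, and $x^TAx\ge x^Tx$ for all $x\in\mathbb R^m$.

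**(A2)** $-I\preceq Q_\nu\preceq I$ for all $\nu$.

No bound on $m$ or on the norm of $A$ is assumed. A basic example is the three-point operator on the periodic unit interval,

$$A=I+m^2\Delta,\qquad(\Delta x)_\nu=2x_\nu-x_{\nu-1}-x_{\nu+1},\quad \nu\in\mathbb Z_m.\tag{3}$$

Let $X^*$ and $X^\lambda$ solve (1) and (2), and put

$$\|X\|_{\rm av}=\Big(\frac1m\sum_\nu\|X_\nu\|_F^2\Big)^{1/2},\qquad \gamma_d=\frac1{2-3^{1-d}}.$$

Our results are as follows. The upper bounds require $\lambda^{-k}<a$, and the lower bounds require $\lambda$ to be large.

* If $A$ is symmetric, then $\|X^*-X^\lambda\|_{\rm av}\le C_d\lambda^{-k\gamma_d}$, where $C_d$ depends on $d$ alone (Theorem 3.1).
* For the power penalty and every $d$, this order is attained by the operators (3) (Theorem 4.1).
* Without symmetry the error is at most $\sqrt d\,\lambda^{-k/2}$ (Lemma 2.2). For the power penalty and every $d\ge2$, this order is attained (Theorem 4.2).

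Thus the rate $\lambda^{-k}$ of the power penalty is uniform on this class exactly when $d=1$. For symmetric coupling, the energy rate can nevertheless be improved at every block size. The extremal instances depend on $\lambda$, so there is no conflict with [16]. The phenomenon also differs from the loss of exponent caused by singularity degree [11,12], since each of our instances is strongly monotone.

The exponent comes from the recursion $h_{j+1}=h_j^3/\tau^2$. Informally, nearby active constraints with slightly different normals convert an error $h_j$ in one diagonal entry into a larger error $h_{j+1}$ in the next. Bounded data permit exactly this gain while an energy $\tau$ is transmitted. A block has room for $d-1$ conversions, and $h_1=\lambda^{-k}$, $\tau=h_d^2$ give $h_d=\lambda^{-k\gamma_d}$. The main work is to show that no symmetric coupling does worse. In place of comparison, we truncate the error along a moving flag of spectral subspaces.

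Section 2 collects preliminary results, Section 3 proves the upper bound, and Section 4 constructs the extremal examples.

We write $\|\cdot\|$ for the Frobenius norm, $X=X_+-X_-$ for the decomposition into positive and negative parts, and $|X|=X_++X_-$. We set $\varepsilon=\lambda^{-k}$ and assume $\varepsilon<a$. In Sections 2 and 3, $C$ denotes constants that depend only on $d$.

## 2. Preliminary results

### 2.1. The SDLCP and the penalty equation

**Lemma 2.1.** *Problems (1) and (2) have unique solutions for every $Q\in\mathbb S$. Both solutions are 1-Lipschitz functions of $Q$ in the norm $\|\cdot\|_{\rm av}$.*

**Proof.** By (A1), $\mathcal L$ is strongly monotone with modulus 1. The Löwner operator of a nondecreasing function $f$ is monotone, because

$$\langle f(X)-f(Y),X-Y\rangle=\sum_{i,j}(f(x_i)-f(y_j))(x_i-y_j)(u_i^Tv_j)^2$$

for orthonormal eigenpairs $(x_i,u_i)$ of $X$ and $(y_j,v_j)$ of $Y$. Take $f=-\lambda g^{1/k}$. The assertions are then the standard ones for continuous strongly monotone variational inequalities [4, Section 2.3]. □

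Put

$$Y^*=\mathcal L(X^*)+Q,\qquad Y^\lambda=\mathcal L(X^\lambda)+Q,\qquad H=X^*-X^\lambda .$$

The next lemma combines a multiplier bound of Lewy–Stampacchia type [9] with the usual energy estimate.

**Lemma 2.2.** *For every $\nu$ we have $0\preceq Y^*_\nu\preceq I$, $0\preceq Y^\lambda_\nu\preceq I$, $X^\lambda_\nu\succeq-\varepsilon I$, and*

$$\langle H_\nu,Y^*_\nu-Y^\lambda_\nu\rangle\le d\varepsilon.\tag{4}$$

*Consequently $\|H\|_{\rm av}^2\le m^{-1}\langle H,\mathcal L(H)\rangle\le d\varepsilon$.*

**Proof.** The range of $Y^*_\nu$ lies in $\ker X^*_\nu$. For a unit vector $w$ in this kernel,

$$w^TY^*_\nu w=w^TQ_\nu w+\sum_{\ell\ne\nu}A_{\nu\ell}\,w^TX^*_\ell w\le1 .$$

If $X^\lambda\succeq0$, then $Y^\lambda=0$. Otherwise let $-t<0$ be the least eigenvalue of $X^\lambda$, with a unit eigenvector $w$ in block $\nu$. Then

$$\lambda g(-t)^{1/k}=w^TY^\lambda_\nu w\le1-t\sum_\ell A_{\nu\ell}\le1 .$$

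The assumptions on $g$ give $Y^\lambda\preceq I$ and $t\le\varepsilon$.

Finally, $(X^*,Y^*)$ and $(X^\lambda_+,Y^\lambda)$ are complementary pairs. Hence the left side of (4) is at most $\langle (X^\lambda_\nu)_-,Y^*_\nu\rangle\le d\varepsilon$. □

### 2.2. Integration along edges

From here to the end of Section 3, $A$ is symmetric. To have a chain rule, we pass to the metric graph of $A$, a standard device (see [13]).

Take vertices $0,1,\dots,m$. Join distinct $\nu,\ell\ge1$ by an edge of weight $-A_{\nu\ell}/m$, and join $\nu$ to $0$ by an edge of weight $\sum_\ell A_{\nu\ell}/m$. Each edge is a copy of $[0,1]$ carrying its weight times Lebesgue measure. The sign $\int$ denotes integration over all edges, and a prime denotes differentiation along an edge.

A *field* is a continuous matrix-valued function on this graph that is smooth on each closed edge. If $T,R$ are fields and $R$ is affine on edges, then

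$$\int\langle T',R'\rangle=\frac1m\sum_{\nu,\ell=1}^mA_{\nu\ell}\langle T_\nu-T_0,R_\ell-R_0\rangle.\tag{5}$$

Set $X^*_0=X^\lambda_0=0$, extend both solutions affinely along edges, and define

$$M=X^*+X^\lambda+2\varepsilon I .$$

Lemma 2.2 gives $-M\preceq H\preceq M$ on the whole graph. For $r>0$ write

$$N=M+rI,\qquad \mu=\|N^{-1/2}M'N^{-1/2}\|\le\|M'\|/r.\tag{6}$$

For a scalar function $f$ put $\mathsf Ef=f_0+m^{-1}\sum_{\nu\ge1}f_\nu$.

**Lemma 2.3.** *Every field $T$ satisfies $\big|\int\langle T',M'\rangle\big|\le C\,\mathsf E\|T\|$. Moreover, $\int\mu^2\le C/r$.*

**Proof.** By Lemma 2.2 and (A2), the blocks of $\mathcal L(X^*+X^\lambda)$ have norm at most $4\sqrt d$. So (5) gives the first assertion. For the second, take $T=-N^{-1}$. □

### 2.3. A smooth spectral cut-off

**Lemma 2.4.** *For every $r>0$ there is a smooth map $M\mapsto U(M)$, defined near the cone of positive semidefinite $d\times d$ matrices, with the following properties for $M\succeq0$.*

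(i) *$U=\chi\Pi$, where $\chi\in[0,1]$ and $\Pi$ is the spectral projector of $M$ for $[0,r/2]$. If $M$ has no eigenvalue in $(r/4,r)$, then $\chi=1$.*

(ii) *Along any line with direction $M'$, and in the notation (6),*

$$\|N^{1/2}U^{(i)}\|\le C\sqrt r\,\mu^i,\qquad \|U^{(i)}\|\le C\mu^i,\qquad i=0,1,2.\tag{7}$$

**Proof.** Fix smooth functions $\xi,\omega:\mathbb R\to[0,1]$. Let $\xi=0$ below $0.65$ and $\xi=1$ above $0.7$. Let $\omega=0$ on $[0.65,0.7]$ and $\omega=1$ outside $(0.5,0.8)$. Put $Z=rN^{-1}$ and $U=\det(\omega(Z))\,\xi(Z)$. Then (i) holds.

The identity

$$N^{1/2}Z^{(i)}=(-1)^i\,i!\,r\,(N^{-1/2}M'N^{-1/2})^iN^{-1/2}$$

shows that $Z$ satisfies the bounds in (7). Löwner operators of smooth functions are smooth, so $U=Z\,\Gamma(Z)$ for a smooth map $\Gamma$ independent of $r$. Since $0\preceq Z\preceq I$, the product and chain rules give (7). □

## 3. Convergence analysis

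### 3.1. A localized energy estimate

For the cut-off of Lemma 2.4 and a symmetric matrix $\Psi$, put

$$q=U\Psi U,\qquad b=\|N^{-1/2}\Psi U\|^2.\tag{8}$$

**Lemma 3.1.** *Let $0<s\le r$, and let $\Psi$ be a field with $-2N\preceq\Psi\preceq2N$. Define*

$$\mathcal Z=\{\|q\|\le2s,\ b\le2s\},\qquad \mathcal E=\|q'\|^2+s\|U'\Psi U'\|+s\|N^{-1/2}\Psi U'\|^2 .$$

*Then*

$$\int_{\mathcal Z}\mathcal E\le C\Big(s^{3/2}r^{-1/2}+\int\|\Psi'\|^2\Big).\tag{9}$$

A direct use of (7) gives (9) only with $s$ in place of $s^{3/2}r^{-1/2}$. The extra factor $\sqrt{s/r}$ is what produces $\gamma_d$.

**Proof.** *Step 1: freezing $N$.* Call two positive definite matrices $\kappa$-close if each is at most $\kappa$ times the other. Take a maximal family $\{N_\alpha\}$ in which no two members are 2-close. Every $N$ is 2-close to some $N_\alpha$. It is 4-close to at most $C$ of them: after a congruence we may assume $N=I$, and those $N_\alpha$ then form a $1/8$-separated subset of a fixed compact set.

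Let $\Omega_\alpha$ and $\Omega_\alpha^0$ be the parts of the graph where $N$ is 4-close and 2-close to $N_\alpha$, respectively. Fix a smooth function $\zeta$ that equals 1 near the matrices 2-close to $I$ and is supported on those 4-close to $I$. For a given $\alpha$, set

$$W=r^{-1/2}\zeta(N_\alpha^{-1/2}NN_\alpha^{-1/2})\,N_\alpha^{1/2}U,\qquad S=rN_\alpha^{-1/2}\Psi N_\alpha^{-1/2}.$$

The matrix $W$ is a smooth function of $M$, with differential $\mathrm dW$. It vanishes with all its derivatives off $\Omega_\alpha$. On $\Omega_\alpha$, (6) and (7) give

$$\|W\|\le C_0,\qquad \|\mathrm dW\|\le C/r,\qquad\|W''\|\le C\mu^2,\qquad \|S'\|\le4\|\Psi'\|,\qquad |S|\preceq8rI,\tag{10}$$

where $C_0$ depends only on $d$.

On $\Omega^0_\alpha$ we have $W^TSW=q$, $(W^TSW)'=q'$ and $W'^TSW'=U'\Psi U'$. We also have $\|SW\|^2\le2rb$ and

$$r\|N^{-1/2}\Psi U'\|^2\le2\|SW'\|^2\le16r\operatorname{tr}(W'^T|S|W').$$

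Since $\|W'^TSW'\|\le\operatorname{tr}(W'^T|S|W')$, it follows that

$$\mathcal E\le\|(W^TSW)'\|^2+17s\operatorname{tr}(W'^T|S|W')\quad\text{on }\Omega^0_\alpha.\tag{11}$$

*Step 2: a convex function.* Regard $S=S^T$ and $W$ as free variables, with $\|W\|\le C_0+1$. Put $p=W^TSW$, $\sigma=(S^2+s^2I)^{1/2}$ and

$$f(S,W)=s\sqrt{s^2+\|p\|^2}+2s\operatorname{tr}(W^T\sigma W)+C_1\|S\|^2 .$$

Let dots denote derivatives along a straight line. We have $\|\dot\sigma\|\le\|\dot S\|$, since $\sigma$ is the Löwner operator of a 1-Lipschitz function. The identity $\sigma\ddot\sigma+\ddot\sigma\sigma=2\dot S^2-2\dot\sigma^2$ then gives $\|\ddot\sigma\|\le2\|\dot S\|^2/s$.

The number $e=\operatorname{tr}(\dot W^T\sigma\dot W)$ dominates both $s\|\dot W\|^2$ and $\operatorname{tr}(\dot W^T|S|\dot W)$. In particular $\|\ddot p\|\le2e+C\|\dot S\|\|\dot W\|$. Therefore

$$\ddot f\ge\frac{s^3\|\dot p\|^2}{(s^2+\|p\|^2)^{3/2}}+2se-Cs\|\dot S\|\|\dot W\|+(2C_1-C)\|\dot S\|^2 .$$

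For $C_1=C_1(d)$ large enough, Young's inequality yields

$$\ddot f\ge\frac{s^3\|\dot p\|^2}{(s^2+\|p\|^2)^{3/2}}+se.\tag{12}$$

Thus $f$ is convex. The same computation shows that its Hessian in $S$ alone is at most $C$. Also $\|\nabla_Wf\|\le Cs(\|SW\|+s)$. We may therefore choose $L=Cs^{3/2}r^{1/2}$ so that $\|\nabla_Wf\|<L$ whenever $\|SW\|^2\le4rs$.

Now take the Lipschitz envelope [10] in $W$:

$$\tilde f(S,W)=\min_{\|W_1\|\le C_0+1}\big\{f(S,W_1)+L\|W-W_1\|\big\}.$$

This function is defined and convex on the whole space, and it is $L$-Lipschitz in $W$. Moreover $\tilde f-C\|S\|^2$ is concave in $S$, being a minimum of concave functions. By convexity, $\tilde f=f$ on the open set

$$O=\{\|W\|<C_0+1,\ \|\nabla_Wf\|<L\}.$$

The mollifications $f_\eta$ of $\tilde f$ are smooth and convex, with $\|\nabla_Wf_\eta\|\le L$ and Hessian in $S$ at most $C$. On $O$, their Hessians converge to that of $f$ as $\eta\to0$.

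*Step 3: integration.* Insert the fields $S,W$ of Step 1, and put $V=\nabla_Wf_\eta(S,W)$. Write $\nabla^2f_\eta[\cdot]$ for the Hessian quadratic form. Then

$$\begin{aligned}\nabla^2f_\eta[S',W']&=2\langle V',W'\rangle+\nabla^2f_\eta[S',0]-\nabla^2f_\eta[0,W']\\&\le2\langle V',W'\rangle+C\|S'\|^2 .\end{aligned}$$

Let $T=(\mathrm dW)^*V$, so that $\langle T,M'\rangle=\langle V,W'\rangle$. Since $M'$ is constant on each edge, differentiation gives

$$\langle V',W'\rangle=\langle T',M'\rangle-\langle V,W''\rangle .$$

All three terms vanish off $\Omega_\alpha$. Lemma 2.3 and (10) now imply

$$\int_{\Omega_\alpha}\nabla^2f_\eta[S',W']\le C\Big(\frac Lr\,\mathsf E1_{\Omega_\alpha}+L\int_{\Omega_\alpha}\mu^2+\int_{\Omega_\alpha}\|\Psi'\|^2\Big).$$

On $\mathcal Z\cap\Omega_\alpha^0$ we have $(S,W)\in O$ and $\|p\|\le2s$. By Fatou's lemma, (11) and (12), the same bound holds for $\int_{\mathcal Z\cap\Omega^0_\alpha}\mathcal E$, with a larger $C$. Sum over $\alpha$, using the bounded overlap and $\int\mu^2\le C/r$. This proves (9). □

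### 3.2. A truncation of the error

Define

$$h_1=2\varepsilon,\qquad\tau=h_1^{2\gamma_d},\qquad h_{j+1}=h_j^3/\tau^2 .$$

Then $h_j=\tau(h_1/\tau)^{3^{j-1}}$ and $h_d=\sqrt\tau$.

Let $\Lambda\ge10d$ be a large constant, to be fixed in terms of $d$. In this subsection, $C$ is independent of $\Lambda$. We assume

$$\Lambda\tau\le h_1,\tag{13}$$

which holds for small $\varepsilon$ because $\gamma_d>1/2$. Put $s_j=\Lambda h_j$. By (13), $s_j\le h_{j+1}$.

For $1\le j<d$, let $N_j,U_j,\chi_j,\Pi_j,q_j,b_j$ be the objects of (6), Lemma 2.4 and (8) for $r=h_{j+1}$. For $j=d$, put $U_d=\Pi_d=I$, $\chi_d=1$, $q_d=\Psi$ and $b_d=0$. Put also $\Pi_0=0$. The projectors $\Pi_j$ increase with $j$.

Fix a smooth function $\varphi$ with $0\le\varphi'\le1$, such that $\varphi(t)=t$ on $[0,1]$ and $\varphi$ is constant on $[2,\infty)$. Set

$$\rho_j=\sqrt{\tau^2+\|q_j\|^2}+b_j,\qquad F_j(M,\Psi)=4\sqrt d\,h_js_j\,\varphi(\rho_j/s_j).$$

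We define the truncated error $\Psi$, at each point of the graph, by

$$H=\Psi+\sum_{j=1}^d\nabla_\Psi F_j(M,\Psi).\tag{14}$$

For fixed $M$, this is a smoothed and localized version of the nested group shrinkage of [7].

**Lemma 3.2.** *For $\Lambda$ large, (14) defines a unique field $\Psi$, with $\Psi_0=0$ and $\|H-\Psi\|\le Ch_d$. At each point,*

$$\Psi=\sum_{i=0}^{d-1}t_i(H-\Pi_iH\Pi_i)+E,\qquad t_i\ge0,\quad\sum_it_i\le1,\quad\|E\|\le\Lambda\tau,\tag{15}$$

*and $\pm\Psi\preceq2M+h_1I$. Furthermore, $t_0\le\tau/h_1$ unless $M\succeq h_1I$.*

**Proof.** The function $\rho_j$ is convex in $\Psi$. For $j<d$ we have $\|\nabla_\Psi b_j\|\le2(b_j/h_{j+1})^{1/2}$. Hence $\|\nabla_\Psi\rho_j\|\le4$ wherever $\rho_j\le2s_j$. It follows that $\|\nabla_\Psi F_j\|\le Ch_j$, and that the Hessian of $F_j$ in $\Psi$ is at least $-C/\Lambda$.

For large $\Lambda$, the right side of (14) is therefore strongly monotone in $\Psi$. So $\Psi$ exists, is unique, and depends smoothly on $(M,H)$. It satisfies $\|H-\Psi\|\le Ch_d$. It vanishes when $H=0$, because each $F_j$ is even in $\Psi$.

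Let $\mathcal P_j$ be the orthogonal projection $X\mapsto\Pi_jX\Pi_j$. Equation (14) reads

$$H-E_0=\Psi+\sum_jc_j\mathcal P_j\Psi,\qquad c_j=\frac{4\sqrt d\,h_j\chi_j^4\,\varphi'(\rho_j/s_j)}{\sqrt{\tau^2+\|q_j\|^2}}\ge0,$$

where $E_0$ collects the terms containing $\nabla_\Psi b_j$. For large $\Lambda$,

$$\|E_0\|\le C\sum_{j<d}h_j(s_j/h_{j+1})^{1/2}\le C\sqrt\Lambda\,\tau\le\Lambda\tau .$$

Put $\beta_0=0$ and $\beta_i=(1+\sum_{j\ge i}c_j)^{-1}$ for $1\le i\le d$. These numbers are nondecreasing in $i$, and

$$\Psi=\sum_{i=1}^d\beta_i(\mathcal P_i-\mathcal P_{i-1})(H-E_0).\tag{16}$$

Summation by parts gives (15), with $t_i=\beta_{i+1}-\beta_i$. Since $\pm\Pi_iH\Pi_i\preceq\Pi_iM\Pi_i\preceq M$, we also obtain $\pm\Psi\preceq2M+h_1I$.

Suppose now that $M$ has an eigenvalue below $h_1$. If some interval $(h_j,h_{j+1}]$ with $j<d$ contains no eigenvalue, take that $j$. Otherwise all $d$ eigenvalues are at most $h_d$, and we take $j=d$. In both cases $U_j=\Pi_j$ with $\chi_j=1$, and $\Pi_jM\Pi_j\preceq h_jI$.

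Write $\Psi=(2M+h_1I)^{1/2}K(2M+h_1I)^{1/2}$ with $K$ a contraction. This gives $\|q_j\|\le3\sqrt d\,h_j$ and $b_j\le6dh_j$. Thus $\rho_j\le s_j$, and $\varphi'(\rho_j/s_j)=1$. By (16),

$$\|q_j\|\le\beta_j\|\mathcal P_j(H-E_0)\|\le\frac{2\sqrt d\,h_j}{c_j}=\frac12\sqrt{\tau^2+\|q_j\|^2}.$$

Hence $\|q_j\|\le\tau$ and $c_j\ge h_1/\tau$. Finally, $t_0=\beta_1\le1/c_j\le\tau/h_1$. □

The truncation improves the right side of (4) from order $\varepsilon$ to order $\tau$.

**Lemma 3.3.** *For $\nu=1,\dots,m$ we have $\langle\Psi_\nu,Y^*_\nu-Y^\lambda_\nu\rangle\le C\Lambda\tau$.*

**Proof.** Drop the index $\nu$. Each of $Y^*,Y^\lambda$ is a sum of at most $d$ matrices $y\,ww^T$, with $0\le y\le1$ and $|w|=1$. These vectors satisfy $X^*w=0$ for $Y^*$, and $X^\lambda_+w=0$ for $Y^\lambda$. We use

$$H=2X^*-(M-h_1I)=(M-h_1I)-2X^\lambda.\tag{17}$$

If $M\succeq h_1I$, then (17) gives $\langle H,Y^*-Y^\lambda\rangle\le0$. Otherwise $t_0\le\tau/h_1$. By (4), the term $i=0$ of (15) contributes at most $d\tau$ in either case.

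Let $1\le i<d$. Put $H_{(i)}=H-\Pi_iH\Pi_i$, $u=\Pi_iw$ and $v=w-u$. Then $v^T(M-h_1I)v\ge h_2|v|^2/4$. If $X^*w=0$, then

$$w^TH_{(i)}w=-2u^TX^*u-v^T(M-h_1I)v\le0 .$$

If $X^\lambda_+w=0$, then

$$\begin{aligned}w^TH_{(i)}w&=v^T(M-h_1I)v+2u^TX^\lambda_+u+4u^TX^\lambda_-v+2v^TX^\lambda_-v\\&\ge\tfrac14h_2|v|^2-2h_1|v|\ \ge\ -4h_1^2/h_2\ \ge\ -\tau .\end{aligned}$$

So these terms together contribute at most $d\tau$. The remainder $E$ contributes at most $C\Lambda\tau$. □

**Lemma 3.4.** *For $\Lambda$ large,*

$$\int\langle\Psi',H'\rangle\ge\frac12\int\|\Psi'\|^2-C\Lambda\tau .$$

**Proof.** Differentiating (14) along an edge gives

$$\langle\Psi',H'\rangle=\|\Psi'\|^2+\sum_{j=1}^d\Big(\nabla^2F_j[M',\Psi']-\langle(\nabla_MF_j)',M'\rangle\Big).\tag{18}$$

The function $F_d$ does not depend on $M$, so its term is at least $-C\Lambda^{-1}\|\Psi'\|^2$.

Fix $j<d$, drop this index, and put $r=h_{j+1}$. Then $s^{3/2}r^{-1/2}=\Lambda^{3/2}\tau$, and $\pm\Psi\preceq2N$ by Lemma 3.2. The derivatives of $F$ vanish off the set $\mathcal Z$ of Lemma 3.1. On $\mathcal Z$, differentiation in any direction $(M',\Psi')$ gives, by (7),

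$$\|q'\|\le\|\Psi'\|+C\sqrt{rs}\,\mu,\qquad |b'|\le C\big(\|\Psi'\|+\sqrt s\,\|N^{-1/2}\Psi U'\|+s\mu\big).$$

Here $\|N^{-1/2}\Psi U'\|\le C\sqrt r\,\mu$. Taking $\Psi'=0$ and using (6), we find

$$\|\nabla_MF\|\le Ch\sqrt{s/r}=C\sqrt\Lambda\,\tau .$$

By Lemma 2.3, the integral of $\langle(\nabla_MF)',M'\rangle$ is at most $C\sqrt\Lambda\,\tau$.

It remains to bound the Hessian from below. Let dots denote derivatives along the straight line with direction $(M',\Psi')$. Then

$$\ddot q=2U'\Psi U'+2(U'\Psi'U+U\Psi'U')+U''\Psi U+U\Psi U'',$$

so on $\mathcal Z$,

$$\|\ddot q\|\le2\|U'\Psi U'\|+C\mu\|\Psi'\|+C\sqrt{rs}\,\mu^2 .$$

The function $(K,N)\mapsto\operatorname{tr}(K^TN^{-1}K)$ is jointly convex for $N\succ0$ [2, Chapter 1]. Applying this with $K=\Psi U$ gives

$$\ddot b\ge2\langle N^{-1}\Psi U,\ 2\Psi'U'+\Psi U''\rangle\ge-C\mu\|\Psi'\|-C\sqrt{rs}\,\mu^2 .$$

Now $\ddot\rho\ge\ddot b-\|\ddot q\|$ and $|\rho'|\le\|q'\|+|b'|$, while

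$$\nabla^2F[M',\Psi']=\frac{4\sqrt d}{\Lambda}\Big(s\,\varphi'(\rho/s)\,\ddot\rho+\varphi''(\rho/s)\,\rho'^2\Big).$$

Using $s\mu\|\Psi'\|\le\|\Psi'\|^2+s^2\mu^2$ and $s\le r$, we conclude that

$$\nabla^2F[M',\Psi']\ge-\frac C\Lambda\Big(\mathcal E1_{\mathcal Z}+\|\Psi'\|^2+s^{3/2}r^{1/2}\mu^2\Big).$$

By Lemmas 2.3 and 3.1, the integral of the right side is at least

$$-\frac C\Lambda\int\|\Psi'\|^2-C\sqrt\Lambda\,\tau .$$

Sum over $j$ in (18) and take $\Lambda$ large. □

### 3.3. The convergence theorem

**Theorem 3.1.** *Assume (A1) and (A2), and let $A$ be symmetric. For every equation (2) with $\lambda^{-k}<a$, there is a decomposition $X^*-X^\lambda=\Psi+\Theta$ with*

$$\frac1m\langle\Psi,\mathcal L(\Psi)\rangle+\max_\nu\|\Theta_\nu\|^2\le C_d\,\lambda^{-2k\gamma_d}.$$

*In particular,*

$$\|X^*-X^\lambda\|_{\rm av}\le C_d\,\lambda^{-k\gamma_d}.$$

*The constants depend only on $d$.*

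**Proof.** Fix $\Lambda=\Lambda(d)$ as in Lemmas 3.2 and 3.4. If (13) fails, then $\varepsilon$ is bounded below in terms of $d$, and Lemma 2.2 gives the assertion with $\Theta=0$.

Otherwise take $\Psi$ from (14). Since $\Psi_0=H_0=0$, formula (5) and Lemma 3.3 give

$$\int\langle\Psi',H'\rangle=\frac1m\sum_\nu\langle\Psi_\nu,Y^*_\nu-Y^\lambda_\nu\rangle\le C\tau .$$

Lemma 3.4 yields $\int\|\Psi'\|^2\le C\tau$. Replacing $\Psi$ by its affine interpolant does not increase this integral. So (5) gives $m^{-1}\langle\Psi,\mathcal L(\Psi)\rangle\le C\tau$.

By Lemma 3.2, $\|\Theta_\nu\|\le Ch_d=C\sqrt\tau$. Since $\tau=(2\varepsilon)^{2\gamma_d}$, the first assertion follows. The second follows from (A1). □

**Corollary 3.1.** *For the operators (3), under the hypotheses of Theorem 3.1,*

$$\max_\nu\|X^*_\nu-X^\lambda_\nu\|\le C_d\lambda^{-k\gamma_d}.$$

**Proof.** We have

$$\max_\nu\|\Psi_\nu\|\le\|\Psi\|_{\rm av}+\sum_\nu\|\Psi_{\nu+1}-\Psi_\nu\|\le\big(2m^{-1}\langle\Psi,\mathcal L(\Psi)\rangle\big)^{1/2}.\qquad\square$$

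## 4. Extremal examples

In this section $g(t)=\max(-t,0)$ and $\lambda\to\infty$. Constants may depend on $d$ and $k$.

It suffices to construct data with $\|Q_\nu\|\le b_0$, for a constant $b_0$ independent of $\lambda$. Indeed, dividing $Q$ by $b_0$ and replacing $\lambda$ by $\lambda b_0^{1/k-1}$ divides both solutions by $b_0$.

### 4.1. The three-point operator

**Theorem 4.1.** *Let $d\ge1$ and $k\ge1$. There is $c>0$ with the following property. For every sufficiently large $\lambda$, there are an operator (3) and data satisfying (A2) for which the power penalty gives*

$$\|X^*-X^\lambda\|_{\rm av}\ge c\,\lambda^{-k\gamma_d}.$$

**Proof.** For $d=1$ take $Q_\nu=1$. Then $X^*=0$ and $X^\lambda_\nu=-t$, where $t=\varepsilon(1-t)^k\sim\varepsilon$.

Let $d\ge2$. We reuse the letters $h_j$ and $H$. Put

$$n=\big\lceil\varepsilon^{-1/(2\cdot3^{d-1}-1)}\big\rceil,\qquad h_j=n^{3^{j-1}-2\cdot3^{d-1}},\qquad\theta_j=\tfrac14\sqrt{h_j/h_{j+1}} .$$

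The ratios $h_{j+1}/h_j$ are integers tending to infinity, and

$$h_1\asymp\varepsilon,\qquad h_d\asymp\varepsilon^{\gamma_d},\qquad h_d^2/h_1=1/n,\qquad\sqrt{h_jh_{j+1}}=(h_j/h_d)^2.\tag{19}$$

We first prescribe the difference of the multipliers, then the error, and finally the two solutions.

*Step 1: the grid.* A 0-cell is a single node. For $1\le j<d$, a $j$-cell consists of 14 consecutive segments, each of $u_j=14^{j-1}h_j/h_1$ nodes. Its first and last segments are tiled by $(j-1)$-cells. The other twelve form four consecutive *triples of level $j$*, which carry the signs $+,-,-,+$.

Tile a periodic grid of $m=14^{d-1}Kh_d/h_1$ nodes by $(d-1)$-cells. Here $K$ is a large integer, to be fixed. Let $\mathcal V_0$ be the set of 0-cells, and let $\mathcal V_j$ be the union of the middle segments of the triples of level $j$. All triples are disjoint from each other and from $\mathcal V_0$.

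*Step 2: the multipliers and the error.* On a triple of level $j$ and sign $\pm$, put $v=e_j\pm\theta_je_{j+1}$. On $\mathcal V_0$, put $v=e_1$. Define

$$\Phi=(-1)^jy_j\,vv^T\ \text{ on }\mathcal V_j\quad(0\le j<d),\qquad\Phi=0\ \text{ elsewhere}.$$

Choose $y_{d-1}>0$ so that the entry $\Phi_{dd}$ has mean $(-1)^{d-1}h_d$. Then choose $y_{d-2},\dots,y_0>0$ successively so that $\Phi_{jj}$ sums to zero on each $j$-cell, for $1\le j<d$. The sets $\mathcal V_{j-1}$ and $\mathcal V_j$ occupy fixed fractions of a $j$-cell, so

$$y_j\asymp h_d^2/h_j\quad(1\le j<d),\qquad y_0=2y_1 .$$

In particular, $\Phi\to0$ uniformly.

Consider a function on a run of $p$ nodes that is symmetric under reflection, has sum zero, and is bounded by $y$. Its first moment also vanishes. Summing twice shows that it equals $\Delta$ of a function supported on the same run and bounded by $p^2y$.

Apply this fact to three kinds of entries:

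* $\Phi_{jj}$ on each $j$-cell, for $j<d$;
* $\Phi_{dd}-(-1)^{d-1}h_d$ on each $(d-1)$-cell;
* $\Phi_{j,j+1}$ on the twelve middle segments of each $j$-cell.

We obtain symmetric tridiagonal blocks $E_\nu$, diagonal on $\mathcal V_0$, with

$$m^2\Delta E=\Phi-(-1)^{d-1}h_de_de_d^T,\qquad |E_{jj}|,\ |E_{j,j+1}|\le CK^{-2}h_j,\tag{20}$$

where $C$ is independent of $K$. Put

$$D=\mathrm{diag}(h_1,\dots,h_d),\qquad H=\mathrm{diag}\big((-1)^{j-1}h_j\big)+E .$$

*Step 3: the solutions.* For large $K$, both $3D$ and $3D-H$ are positive definite. We shall add the same correction $\Xi$ to both.

For a triple of level $j$, let $B=3D$ if $j$ is even and $B=3D-H$ if $j$ is odd. The other of the two matrices is $\bar B=B+(-1)^{j-1}H$. With the vector $v$ of the triple, put

$$J=I-ve_j^T,\qquad R=J^TBJ-B .$$

Then $B+R\succeq0$ and $(B+R)v=0$. Up to $O(K^{-2})$, the matrix $D^{-1/2}(\bar B+R)D^{-1/2}$ is the direct sum of diagonal entries that are at least 2 and the block

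$$\begin{pmatrix}1+\beta/16&\mp\beta/4\\ \mp\beta/4&\beta-1\end{pmatrix},\qquad\beta\in\{3,4\},$$

in rows $j,j+1$. This block is positive definite. Fix $K$ so large that $\bar B+R\succeq cD$ for some constant $c>0$, and that $\|E_\nu\|\le h_d/8$. From now on, constants may depend on $K$.

Choose a grid function $0\le\psi\le1$ that equals 1 on the middle segment and 0 off the triple, with first and second differences $O(u_j^{-1})$ and $O(u_j^{-2})$. Define $\Xi$ as follows.

* On each triple, $\Xi=\psi R$.
* On $\mathcal V_j$ with $j$ odd, subtract in addition $\varepsilon(y_j|v|^2)^k\,vv^T/|v|^2$. This term is $o(h_1)$.
* On $\mathcal V_0$, $\Xi=-3h_1e_1e_1^T$.

Set

$$X^*=3D+\Xi,\qquad\tilde X=X^*-H,\qquad\tilde Y=\lambda(\tilde X_-)^{1/k},\qquad Y^*=\tilde Y+\Phi .$$

By convexity of the semidefinite cone and the margin $cD$, we have $X^*\succeq0$ for large $\lambda$. The matrix $\tilde X$ has a negative part only in two cases. On $\mathcal V_j$ with $j$ odd, $\tilde Y=y_jvv^T$, and so $Y^*=0$. On $\mathcal V_0$, $\tilde X$ is diagonal and $\tilde Y$ is a bounded positive multiple of $e_1e_1^T$.

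Hence $Y^*$ is supported on the sets $\mathcal V_j$ with $j$ even. There it is a bounded positive multiple of $vv^T$, and $X^*v=0$. So $X^*$ solves (1) for

$$Q=Y^*-X^*-m^2\Delta\Xi .$$

*Step 4: the data are bounded.* The last two contributions to $\Xi$ are $O(h_1)$, and $m^2h_1=O(1/n)$ by (19).

For the first contribution, fix a triple and regard its $R$ as a function on the whole grid. Rows $j$ and $j+1$ of $B$ are $O(h_j)$ and $O(h_{j+1})$, respectively. So (19) and (20) give

$$R=O\big(\sqrt{h_jh_{j+1}}\big)=O(u_j^2/m^2),\qquad\Delta R=O(m^{-2}).$$

Comparing a first difference of $R$ with the mean of $u_j$ consecutive first differences shows that it is $O(u_j/m^2)$. The discrete product rule now gives $m^2\Delta(\psi R)=O(1)$. At most three triples contribute at any node, so $Q_\nu=O(1)$.

*Step 5: the error.* By (20),

$$\mathcal L(\tilde X)+Q-\tilde Y=\Phi-\mathcal L(H)=(-1)^{d-1}h_de_de_d^T-H .$$

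For large $\lambda$, every block of this residual has norm at most $h_d/4$. Thus $\|H\|_{\rm av}\ge3h_d/4$, while Lemma 2.1 gives $\|X^\lambda-\tilde X\|_{\rm av}\le h_d/4$. Therefore

$$\|X^*-X^\lambda\|_{\rm av}\ge h_d/2\asymp\lambda^{-k\gamma_d}.\qquad\square$$

### 4.2. Nonsymmetric coupling

Symmetry entered the upper bound only through (5). The last example shows that it cannot be dropped.

**Theorem 4.2.** *Let $d\ge2$ and $k\ge1$. There is $c>0$ with the following property. For every sufficiently large $\lambda$, there are $A$ and $Q$ satisfying (A1) and (A2) for which the power penalty gives*

$$\|X^*-X^\lambda\|_{\rm av}\ge c\,\lambda^{-k/2}.$$

**Proof.** Padding the blocks with zeros reduces the claim to $d=2$. Identify $(t,z)\in\mathbb R\times\mathbb C$ with

$$\begin{pmatrix}t+\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&t-\operatorname{Re}z\end{pmatrix},$$

whose eigenvalues are $t\pm|z|$.

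Put $n=\lceil\varepsilon^{-1/2}\rceil$, $\theta=2\pi/n$ and $\alpha=(1-\cos\theta)/\varepsilon=O(1)$. Index the blocks by $(l,s)\in\mathbb Z_n\times\{\pm1\}$, and let

$$(Ax)_{l,s}=x_{l,s}+\varepsilon^{-1}\Big(x_{l,s}-\tfrac12x_{l+1,1}-\tfrac12x_{l-1,-1}\Big).$$

The averaging matrix in this formula is doubly stochastic, so (A1) holds. The map $\mathcal L$ preserves families of the form $X_{l,s}=(t_s,e^{il\theta}z_s)$. We use only such families and record their values at $l=0$.

Let $\eta_s=(2+s)\varepsilon/2$ and $X^\lambda_s=(1-\eta_s,1+\eta_s)$. Then

$$Y^\lambda_s=\tfrac12(2+s)^{1/k}(1,-1),\qquad \mathcal L_s(X^\lambda)=\Big(1-\frac s2,\ 1+\alpha+\frac s2-\frac{i\theta}2\Big)+O(\varepsilon).$$

Define $Q=Y^\lambda-\mathcal L(X^\lambda)$, so that $X^\lambda$ solves (2). With $y_s=\frac12\big((2+s)^{1/k}+s\big)$, we have $y_{-1}=0$, $1\le y_1\le2$, and

$$Q_s=\big(y_s-1,\ -y_s-1-\alpha+i\theta/2\big)+O(\varepsilon).$$

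In particular, the data are bounded.

Next put

$$h=-\frac{\theta}{2+2\alpha+y_1},\qquad\xi=-\frac{y_1h}2,\qquad z_s=e^{i(h+s\varepsilon\xi)} .$$

The matrices $\hat X_s=(1,z_s)$ and $\hat Y_s=y_s(1,-z_s)$ are positive semidefinite and complementary. Since $h,\xi,\theta=O(\sqrt\varepsilon)$,

$$\mathcal L_s(\hat X)=\big(1,\ 1+\alpha+i[(1+\alpha)h+s\xi]\big)+O(\varepsilon).$$

Hence

$$\mathcal L_s(\hat X)+Q_s-\hat Y_s=\big(0,\ i[(1+\alpha+y_s)h+s\xi+\theta/2]\big)+O(\varepsilon).$$

The square bracket vanishes for both values of $s$. By Lemma 2.1, $\|X^*-\hat X\|_{\rm av}=O(\varepsilon)$. On the other hand, $\|\hat X-X^\lambda\|_{\rm av}\asymp|h|\asymp\sqrt\varepsilon$. This proves the theorem. □

**Remark 4.1.** These are worst-case results for data that are merely bounded. The data in Theorem 4.1 oscillate on scales that shrink as $\lambda$ grows. We have not determined the mesh-independent rate for a fixed smooth $Q$, nor the growth of $C_d$ with $d$.
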